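# How Much Information Do Signal Functions Keep? Tractability and Efficiency in Very Large Demand Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lanier, Large and Quah (2022) estimate a logit model of demand for bundles of $L$ goods with $K$ latent attributes by comparing each purchase with a small random set of bundles. We ask how much Fisher information such a set can keep. Assume that quantities are capped, that the curvature of utility in each good is bounded, and that utility is jointly concave in attributes and expenditure. For fixed $K$, the best share of information that sets of $J$ bundles, drawn without reference to parameters or prices, can guarantee is of order $(\log J)/L$. If joint concavity fails, the guaranteed share is exponentially small in $L$ unless $J$ is exponentially large. The positive result rests on a new variance inequality for discrete distributions with a negative semidefinite interaction of rank $K$, generated by vectors of length at most $R$. Its constant is $\exp(O(KR^2+K\log 2K))$, whatever the number of goods, tastes and linear price terms. The term $KR^2$ cannot be improved.

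**JEL classification:** C13, C35, C63, D12

**Keywords:** discrete choice, demand estimation, negative sampling, Fisher information, Gibbs sampling

## 1 Introduction

A shopper who faces thousands of products chooses among more bundles than any computer can list. Lanier, Large and Quah (2022), henceforth LLQ, offer a way to estimate her preferences nonetheless. Utility is quadratic in a few unobserved attributes (the *Qua* model). Each observed bundle is hidden in a short random list produced by a *signal function*, and the analyst maximizes the likelihood conditional on the list. LLQ prove consistency and observe that shorter lists are cheaper and less informative.

They do not quantify this trade-off, and there is reason to fear that it is severe. Every good interacts with every other, and the interactions do not weaken as the store grows. Demand might then concentrate on a few very different shopping patterns. Comparing a purchase with nearby bundles would reveal almost nothing about the relative appeal of those patterns.

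We show that, in the worst case, whether this happens depends on one inequality between two parameters, which the Qua model does not impose.

### 1.1 Our results

We cap the quantity of each good, fix the number of attributes, and bound the curvature of utility in each good. Two parameters, $d_2$ and $d_3$, govern the nonlinear effects of expenditure. Utility is jointly concave in attributes and expenditure exactly when $d_3^2\le d_2$. This includes quasilinear utility.

* If $d_3^2\le d_2$, the variance of any function of the bundle is at most a constant times the sum of its one-good conditional variances. The constant does not depend on the number of goods $L$ (Theorem 1 and Corollary 1).
* Under the same condition, the best share of information that lists of $J$ bundles can guarantee is of order $(\log J)/L$. It is attained by varying the quantities of a random block of goods (Theorem 2).
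* If $d_3^2>d_2$, every signal function keeps a share of only $O(Je^{-\delta L})$ for some consumer with two attributes (Theorem 3).
* If $d_3^2\le d_2$, chaining $O(L)$ short lists gives a moment condition that is nearly as efficient as the full likelihood (Proposition 2).

These are results about how efficiency scales with $L$. Our constants are far too large to guide practice at LLQ's value $K=16$.

### 1.2 Our proof technique

The main work is the variance inequality. We first take two independent purchases and record, for each good, the two quantities but not which purchase had which. The missing labels are signs, and their distribution is free of tastes and linear price terms.

We then relax the signs to the interval $[-1,1]$ and maximize a randomly perturbed concave program. With the right mix of logistic and Gaussian shocks, the maximizer has an exact density. On the vertices of the cube this density is proportional to the distribution of the signs. The shocks are independent, so the Efron–Stein inequality applies to them. The maximizer has at most $K$ fractional coordinates, so rounding it has a cost that does not depend on $L$.

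### 1.3 Related approaches

LLQ's symmetry condition on signal functions is the uniform conditioning property of McFadden (1978). Conditioning on all goods but one is the idea behind the pseudolikelihood of Besag (1975). Koehler et al. (2023) relate the efficiency of such estimators to functional inequalities. They take the inequality as a hypothesis, whereas our task is to prove one.

With binary quantities, the concave Qua model is an Ising model with a negative semidefinite interaction of low rank. The closest results we know are the following.

* Koehler et al. (2022) sample Ising models in time exponential in the total size of the negative eigenvalues. Here that total is typically of order $L$.
* Anari et al. (2024) allow an arbitrarily strong negative interaction along the all-ones vector, which corresponds to identical goods.
* Mikulincer and Sohn (2025) allow one general attribute whose entries vanish like a power of $L$. In that regime they obtain more than we do: an asymptotically sharp entropy inequality, with an additional weak interaction allowed.
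* Guo et al. (2026) prove a variance inequality when the entrywise hyperbolic tangent of the interaction matrix has top eigenvalue below one. In our setting that eigenvalue is of order $L$ as soon as a single attribute takes two different positive values, each on half of the goods.

Theorem 1 allows any number of attributes, of any fixed size, with arbitrary linear terms. To our knowledge, a constant free of $L$ in this regime is new even for $K=1$.

Several ingredients are borrowed. Duplicated variables go back to Lebowitz (1974) and Percus (1975), and induction by conditioning to Lu and Yau (1993). Sampling by perturbed optimization is due to Papandreou and Yuille (2011), and Shpakova and Bach (2016) use logistic shocks. Our density calculation resembles that of Koenker and Bassett (1978) for regression quantiles. Its determinant weights are those of volume sampling (Dereziński and Warmuth, 2018). Our rounding rule is a variant of the self-balancing walk of Alweiss et al. (2021).

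### 1.4 Remainder of the paper

Section 2 presents the model and the variance inequality. Section 3 treats the information in signal functions, and Section 4 treats chains of signal sets. Proofs are in the Appendix.

## 2 A Variance Inequality for Bundle Demand

### 2.1 The Model Defined

A bundle is a vector $q\in\mathcal X=\{0,\dots,M\}^L$, where $M\ge1$. Good $\ell$ has price $p_\ell>0$ and attribute vector $\alpha_\ell\in\mathbb R^K$, which is column $\ell$ of a matrix $A$. The first row $A_1$ is non-negative. We write $|\cdot|$ for the Euclidean norm. LLQ's standard Qua utility is

$$U(q,p;\theta)=b'Aq-|Aq|^2-d_1p'q-d_2(p'q)^2-2d_3(A_1'q)(p'q),\tag{1}$$

where $\theta=[A,b,d_1,d_2,d_3]$, $d_1>0$ and $d_2,d_3\ge0$. The purchased bundle $c$ has probability mass function $f(q|p)$ proportional to $\exp U(q,p;\theta)$ on $\mathcal X$. This is LLQ's model conditional on no quantity exceeding $M$. Their own implementation limits quantities in signal sets to six.

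**Definition 1.** The pair $(\theta,p)$ is *concave* if $d_3^2\le d_2$. Its *radius* is

$$M\max_\ell\left(|\alpha_\ell|^2+2d_3A_{1\ell}p_\ell+d_2p_\ell^2\right)^{1/2}.$$

The expression in parentheses is $-\frac12\partial^2U/\partial q_\ell^2$. The radius does not involve $b$ or $d_1$. Under quasilinear utility ($d_2=d_3=0$) it does not involve prices either.

### 2.2 The Inequality

For a random vector $x=(x_1,\dots,x_n)$ and a function $h$, define

$$\mathcal E(h)=\sum_{i=1}^n E\,\mathrm{Var}\big(h(x)\mid x_{-i}\big).$$

For independent coordinates, the Efron–Stein inequality says that $\mathrm{Var}\,h\le\mathcal E(h)$. Our first theorem extends it.

**Theorem 1.** *There is a universal constant $c_0$ with the following property. Let $\Omega_1,\dots,\Omega_n$ be finite sets, let $\phi_i:\Omega_i\to\mathbb R$ be arbitrary, and let $X_i:\Omega_i\to\mathbb R^K$ have range of diameter at most $R$. Let $x$ have probability mass function proportional to*

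$$\exp\Big(\sum_i\phi_i(x_i)-\Big|\sum_iX_i(x_i)\Big|^2\Big).\tag{2}$$

*Then, for every function $h$,*

$$\mathrm{Var}\,h(x)\le C(K,R)\,\mathcal E(h),\qquad C(K,R)=\exp\big(c_0K(R^2+\log 2K)\big).$$

When $d_3^2\le d_2$, the quadratic part of (1) equals $-|\sum_\ell q_\ell\tilde\alpha_\ell|^2$, where

$$\tilde\alpha_\ell=\Big(A_{1\ell}+d_3p_\ell,\ A_{2\ell},\dots,A_{K\ell},\ \sqrt{d_2-d_3^2}\;p_\ell\Big)\in\mathbb R^{K+1}.$$

The radius is $M\max_\ell|\tilde\alpha_\ell|$, so we obtain the following. In the rest of the main text, $C=C(K+1,R)$.

**Corollary 1.** *If $(\theta,p)$ is concave with radius at most $R$, then $\mathrm{Var}\,h(c)\le C\,\mathcal E(h)$ for every $h$.*

The cap cannot simply be dropped. Take two identical goods, no cap, and a large $b$. The total quantity is nearly fixed, but its division is uniform, so the best constant grows like $b^2$.

The exponential dependence on $KR^2$ is also necessary.

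**Proposition 1.** *Let $M=1$, $L\ge K\ge2$ and $R>0$. There are a quasilinear Qua model of radius $R$ and a non-constant function $h$ with*

$$\mathrm{Var}\,h(c)\ge\frac{e^{KR^2/9}}{K2^{K+1}}\,\mathcal E(h).$$

Thus the logarithm of the best constant is of exact order $KR^2$ once $K\ge2$ and $R^2$ exceeds a universal multiple of $\log K$.

### 2.3 Price Effects

Under quasilinear utility, the matrix of price effects is $\partial_pE[c]=-d_1\mathrm{Var}(c)$ (LLQ, Proposition 4, whose proof is unchanged by the cap). Applying Corollary 1 to $h(q)=a'q$ gives

$$-a'\big(\partial_pE[c]\big)a\le C\sum_\ell a_\ell^2\left|\frac{\partial E[c_\ell]}{\partial p_\ell}\right|,\qquad\text{for all }a\in\mathbb R^L.$$

So complementarity can amplify own-price effects only by a bounded factor, however many prices move together.

## 3 The Information in Signal Functions

### 3.1 Signal Functions

**Definition 2.** A *signal function of size $J$* assigns to each $q\in\mathcal X$ a random set $S(q)\subseteq\mathcal X$ that contains $q$ and has at most $J$ elements. For every set $Q$, the probability $P(S(q)=Q)$ must be the same for all $q\in Q$. As in LLQ, the distribution of $S(q)$ does not depend on parameters or prices.

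Given $\mathcal S=S(c)$, the bundle $c$ follows the logit model restricted to $\mathcal S$. Let $\dot U$ be the derivative of (1) in some direction of the parameter space. The Fisher information in that direction is $\mathrm{Var}\,\dot U(c)$ for the full likelihood. For the conditional likelihood it is $E\,\mathrm{Var}(\dot U(c)\mid\mathcal S)$. Define the *information share*

$$\mathrm{sh}(S;\theta,p)=\inf\frac{E\,\mathrm{Var}(\dot U(c)\mid\mathcal S)}{\mathrm{Var}\,\dot U(c)},$$

where the infimum is over directions with a positive denominator.

Suppose the share is at least $s$ at every price in the data. Then one signal set per purchase yields an information matrix at least $s$ times the full one. In a regular identified parametrization, asymptotic variances are therefore inflated by at most $1/s$.

### 3.2 The Trade-off

The *$k$-good signal function* draws a uniformly random set of $k$ goods. It returns all bundles that agree with $q$ outside that set. Its size is $(M+1)^k$.

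**Theorem 2.** *Fix $K$, $M$ and $R>0$, and let $M+1\le J\le(M+1)^L$. Then*

$$\frac{\lfloor\log_{M+1}J\rfloor}{CL}\ \le\ \sup_S\ \inf_{(\theta,p)}\ \mathrm{sh}(S;\theta,p)\ \le\ c_M\frac{\log J}{L}.$$

*The supremum is over signal functions of size $J$. The infimum is over concave pairs with $K$ attributes and radius at most $R$. The constant $c_M$ depends only on $M$. The $k$-good signal function with $k=\lfloor\log_{M+1}J\rfloor$ attains the lower bound.*

Two remarks are in order. First, interactions between goods cost only a constant factor, since the upper bound already arises for nearly independent goods. Second, longer lists are a poor investment in the worst case. Raising the guarantee by a large factor requires raising $J$ to a comparable power.

### 3.3 Without Concavity

**Theorem 3.** *Fix $M$, $d_2\ge0$ and $d_3>\sqrt{d_2}$. There are positive constants $R,\delta,c_1,L_0$ such that the following holds for all $L\ge L_0$ and all $J$. For every signal function $S$ of size $J$, there is a pair $(\theta,p)$ with $K=2$, these values of $d_2$ and $d_3$, and radius at most $R$, for which*

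$$\mathrm{sh}(S;\theta,p)\le c_1Je^{-\delta L}.$$

The consumer in the proof has two ways to shop. She buys either cheap goods that are rich in attribute 1 or dearer goods that are poor in it. The term $d_3(A_1'q)(p'q)$ penalizes mixing the two. How often she chooses each pattern is highly informative about $b_1$, but a signal set almost never contains both. Her taste vector $b$ grows in proportion to $L$, which is also allowed in Theorem 2.

## 4 Chaining Signal Sets

Consider the following *step*. Draw a one-good signal set around the current bundle, and move to one of its $M+1$ members with the conditional logit probabilities. This is the Gibbs sampler. Let $c^{(t)}$ be the bundle after $t$ steps.

**Proposition 2.** *Suppose $(\theta,p)$ is concave with radius at most $R$, and let $\varepsilon\in(0,1)$.*

1. *Start from the empty bundle. The distribution of $c^{(t)}$ is within $\varepsilon$ of $f(\cdot|p)$ in total variation once*
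$$t\ge CL\big(L\log(M+1)+|b|^2+\log(1/\varepsilon)\big).$$

2. *Let prices be random and bounded, with the supposition holding at every price. Take a smooth parametrization with nonsingular Fisher information matrix $\mathcal I$. Run $I$ independent chains from the observed bundle $c$ for $t\ge CL\log(1/\varepsilon)$ steps. Then*
$$m=\nabla_\theta U(c)-\frac1I\sum_{i=1}^I\nabla_\theta U\big(c^{(t,i)}\big)$$
*has mean zero, and its sandwich variance is at most $(1+1/I)(1-\varepsilon)^{-2}\,\mathcal I^{-1}$.*

The sandwich variance is $H^{-1}E[mm']H^{-1}$, where $H=-E\big[\partial_\theta E_\theta[m\mid c,p]\big]$. The moment $m$ is the contrastive divergence moment of Hinton (2002). What is new is that chains of length linear in $L$ suffice in this model. Part 1 shows that, for bounded tastes, counterfactual purchases can be simulated in $O(L^2)$ steps.

## 5 Concluding remarks

With capped quantities and bounded curvature, the restriction $d_3^2\le d_2$ separates a polynomial from an exponential worst-case loss of information. It is easy to impose in estimation.

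Three questions remain. We do not know whether the term $K\log 2K$ in Theorem 1 can be reduced to a multiple of $K$. Proposition 1 uses a function that is not a score, so the constant in Theorem 2 may depend more mildly on $K$. Finally, the upper bounds in Theorems 2 and 3 use consumers who buy a positive fraction of all goods, and better guarantees may hold for small baskets.

## A Appendix: Proof of Theorem 1

We may assume $R>0$. The symbol $\Gamma$ denotes a quantity of the form $\exp(cK(R^2+\log2K))$, where $c$ is a positive universal constant that may change from line to line.

We use two standard results (Boucheron et al., 2013, Chapter 3). One is the Efron–Stein inequality for independent random elements. The other is the Gaussian Poincaré inequality: $\mathrm{Var}\,g(\xi)\le E|\nabla g(\xi)|^2$ for Lipschitz $g$ and standard normal $\xi$.

### A.1 Reduction to Signs

Let $V$ be a $K\times n$ matrix whose columns satisfy $|v_i|\le R$. For $\sigma\in\{-1,1\}^n$ put $W(\sigma)=|V\sigma|^2$. Let $E_0$ denote expectation under the uniform distribution.

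An *edge* $e$ in direction $k$ is a pair of sign vectors that differ only in coordinate $k$. Let $W_e$ be the larger value of $W$ at its endpoints. Let $\Delta_eF$ be the difference of a function $F$ across it. We call $F$ *odd* if $F(-\sigma)=-F(\sigma)$.

**Lemma 1.** *For odd $F$ and $\beta\in(0,2]$,*

$$E_0\big[F^2e^{-\beta W}\big]\le\Gamma\,2^{-n}\sum_e e^{-\beta W_e/4}(\Delta_eF)^2.\tag{3}$$

*Also,*

$$E_0\,e^{-W/16}\le\Gamma\,E_0\,e^{-W/2}.\tag{4}$$

The proof is in Section A.2. Let $\pi$ be the distribution on signs proportional to $e^{-W/2}$, and let $\mathcal E_\pi$ denote $\mathcal E$ under $\pi$.

**Lemma 2.** *For odd $F$ and $G(\sigma)=a'\sigma$,*

$$|E_\pi[FG]|\le|a|\Big(\Gamma\,\mathcal E_\pi(F)^{1/2}+\tfrac12\big(E_\pi F^2\big)^{1/2}\Big).$$

*Proof.* We have

$$\mathcal E_\pi(F)=\sum_{e=\{\sigma,\tau\}}\frac{\pi(\sigma)\pi(\tau)}{\pi(\sigma)+\pi(\tau)}(\Delta_eF)^2\ge\frac12\sum_e\min_{\tau\in e}\pi(\tau)\,(\Delta_eF)^2.$$

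Apply (3) to $F$ with $\beta=2$. Apply it also to $G$ with $\beta=1/4$, where the right side is at most $2\Gamma|a|^2E_0e^{-W/16}$, and use (4). Dividing by $E_0e^{-W/2}$ gives, for some $\Gamma_1\ge1$ of the same form,

$$E_\pi\big[F^2e^{-3W/2}\big]\le\Gamma_1\mathcal E_\pi(F),\qquad E_\pi\big[G^2e^{W/4}\big]\le\Gamma_1|a|^2.$$

Choose $r$ with $e^{r/4}=4\Gamma_1$. Then

$$E_\pi\big[F^21_{W\le r}\big]\le4^6\Gamma_1^7\mathcal E_\pi(F),\qquad E_\pi G^2\le\Gamma_1|a|^2,\qquad E_\pi\big[G^21_{W>r}\big]\le|a|^2/4.$$

Apply Cauchy–Schwarz separately on $\{W\le r\}$ and $\{W>r\}$. □

*Proof of Theorem 1.* Put $g_i(x_i)=E[h\mid x_i]$ and $g=\sum_ig_i$. Let

$$\Lambda=\sum_i\mathrm{Var}\,g_i=\mathrm{Cov}(h,g).$$

We first bound $\Lambda$. Let $y$ be an independent copy of $x$, and let $\mathcal G$ be the information in the unordered pairs $\{x_i,y_i\}$. Where $x_i\ne y_i$, call the two values $\omega_i^+$ and $\omega_i^-$ according to a fixed order. Let $\sigma_i$ be the sign for which $x_i=\omega_i^{\sigma_i}$, and put $v_i=X_i(\omega_i^+)-X_i(\omega_i^-)$.

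Writing $X(x)=\sum_iX_i(x_i)$, we have

$$|X(x)|^2+|X(y)|^2=\tfrac12|X(x)+X(y)|^2+\tfrac12|V\sigma|^2.$$

The first term on the right is $\mathcal G$-measurable, as is $\sum_i(\phi_i(x_i)+\phi_i(y_i))$. So, given $\mathcal G$, the signs have distribution $\pi$.

Given $\mathcal G$, the function $F=h(x)-h(y)$ is odd in $\sigma$, and $G=g(x)-g(y)$ has the form $a'\sigma$. Unconditionally,

$$E[FG]=2\Lambda,\qquad E|a|^2=2\Lambda,\qquad EF^2=2\,\mathrm{Var}\,h.$$

The pair $(\mathcal G,\sigma_{-i})$ determines $(x_{-i},y_{-i})$, and further conditioning lowers expected variance. Hence

$$E\,\mathcal E_\pi(F)\le\sum_iE\,\mathrm{Var}(F\mid x_{-i},y_{-i})=2\mathcal E(h).$$

Lemma 2 and Cauchy–Schwarz now give $\Lambda^{1/2}\le\Gamma\mathcal E(h)^{1/2}+\frac12(\mathrm{Var}\,h)^{1/2}$. Fixing this value of $\Gamma\ge1$,

$$\Lambda\le2\Gamma^2\mathcal E(h)+\tfrac12\mathrm{Var}\,h.\tag{5}$$

We prove the theorem with constant $4\Gamma^2$ by induction on $n$. The case $n=1$ is immediate. For $n\ge2$, conditioning on $x_i$ preserves the form (2), because the constant $X_i(x_i)$ can be absorbed into another $X_j$. The law of total variance, the induction hypothesis and (5) give

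$$n\,\mathrm{Var}\,h=\sum_iE\,\mathrm{Var}(h\mid x_i)+\Lambda\le4\Gamma^2(n-1)\mathcal E(h)+2\Gamma^2\mathcal E(h)+\tfrac12\mathrm{Var}\,h.$$

That is, $(n-\frac12)\mathrm{Var}\,h\le(n-\frac12)\,4\Gamma^2\mathcal E(h)$. □

### A.2 Proof of Lemma 1

From here to the end of Appendix A, $x$ denotes a point of the cube $[-1,1]^n$. Its *free set* is $\{j:|x_j|<1\}$. A *face* consists of the points with a given free set $B$ and given signs outside $B$. We write $\int_B dx$ for the sum of the Lebesgue integrals over all faces with free set $B$. For $B=\varnothing$ this is a sum over vertices.

Let $V_B$ be the submatrix of columns in $B$, and define

$$w_B=\det(V_B'V_B),\qquad w_\varnothing=1,\qquad D=\sum_Bw_B,\qquad\rho_k=\frac1D\sum_{B\ni k}w_B.$$

Since $w_B=0$ when $|B|>K$, we have $\sum_k\rho_k\le K$. Relabel the coordinates so that $\rho_1\ge\rho_2\ge\cdots$. Then

$$k\rho_k\le K.\tag{6}$$

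Let $z_1,\dots,z_n$ be logistic with density $\varphi(u)=1/(2\cosh^2u)$. Thus

$$P\big(s(z_j+u)>0\big)=\frac{e^{su}}{2\cosh u}\qquad\text{for }s=\pm1.$$

Let $\xi$ be standard normal in $\mathbb R^K$, with density $\gamma$. All these variables are independent. Define

$$x^*=\arg\max_{x\in[-1,1]^n}\ z'x-\tfrac12|Vx-\xi|^2,\qquad\kappa=\int\frac{\gamma(\lambda)}{\prod_{j=1}^n\cosh(v_j'\lambda)}\,d\lambda.$$

The proof relies on three lemmas, which are proved in Section A.3.

**Lemma 3.** *Almost surely $x^*$ is unique and has at most $K$ free coordinates. On faces with free set $B$ it has density*

$$2^{-n}w_B\,e^{-|Vx|^2/2}\,\psi_B(x),\qquad\text{where}\quad e^{-K}\kappa\le\psi_B(x)\le2^{|B|}\kappa.$$

**Lemma 4.** *For every Lipschitz function $\Phi$ on the cube,*

$$\mathrm{Var}\,\Phi(x^*)\le\Gamma\kappa\,2^{-n}\sum_{|T|\le K+1}\int_Te^{-|Vx|^2/2}\sum_{j\in T}w_{T\setminus j}\,(\partial_j\Phi)^2\,dx.$$

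**Lemma 5.** *Every odd $F$ has an odd Lipschitz extension $\Phi$ to the cube with the following properties.*

1. *If $x$ has at most $K$ free coordinates and $\|x-\sigma\|_\infty\le1/(4K)$, then $\Phi(x)=F(\sigma)$.*
2. *At almost every point $x$ of a face with free set $T$, where $|T|\le K+1$, and for each $j\in T$,*
$$(\partial_j\Phi)^2\le9(K+1)^3\sum_{e\in N_j(x)}(\Delta_eF)^2.$$
*Here $N_j(x)$ consists of the edges of that face with direction $k\ge j$ whose endpoints $\tau$ both satisfy $|V(\tau-x)|\le5\sqrt{K+1}\,R$.*

*Moreover, if $x$ has at most $K+1$ free coordinates, then some vertex $\sigma$ of its face satisfies $|V(\sigma-x)|\le3\sqrt{K+1}\,R$.*

*Proof of Lemma 1.* For a vertex $\sigma$, consider the points $x$ described in Lemma 5(1). They satisfy $|V(x-\sigma)|\le R/4$, so $|Vx|^2/2\le W(\sigma)+R^2/16$. For each free set $B$ with $|B|\le K$, they have volume at least $(4K)^{-K}$. By Lemma 3, $x^*$ is such a point with probability at least $\Gamma^{-1}\kappa D\,2^{-n}e^{-W(\sigma)}$. These events are disjoint for different $\sigma$. Therefore

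$$\kappa D\,E_0\big[F^2e^{-W}\big]\le\Gamma\,E\,\Phi(x^*)^2\qquad\text{and}\qquad\kappa D\,E_0e^{-W}\le\Gamma.\tag{7}$$

The distribution of $x^*$ is symmetric and $\Phi$ is odd, so $E\,\Phi(x^*)^2=\mathrm{Var}\,\Phi(x^*)$. Insert Lemma 5(2) into Lemma 4. For $e\in N_j(x)$ we have $W_e\le2|Vx|^2+50(K+1)R^2$, and hence $e^{-|Vx|^2/2}\le\Gamma e^{-W_e/4}$.

An edge in direction $k$ belongs to exactly one face for each free set $T\ni k$, and that face has volume at most $2^{K+1}$. By (6), the total determinant weight attached to the edge is at most

$$\sum_{T\ni k}\ \sum_{j\in T,\ j\le k}w_{T\setminus j}\le D+(k-1)\rho_kD\le(K+1)D.$$

Thus

$$E\,\Phi(x^*)^2\le\Gamma\kappa D\,2^{-n}\sum_ee^{-W_e/4}(\Delta_eF)^2.$$

Together with (7), this is (3) for $\beta=1$. For general $\beta$, replace $V$ by $\sqrt\beta\,V$ and $R$ by $\sqrt2R$.

To prove (4), note that the last assertion of Lemma 5 gives $e^{-|Vx|^2/2}\le\Gamma\sum_\sigma e^{-W(\sigma)/4}$, where the sum is over the vertices of the face of $x$. Integrating the density in Lemma 3 then gives

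$$1\le\Gamma\kappa D\,E_0e^{-W/4}.\tag{8}$$

Let $\kappa_\beta$ and $D_\beta$ be the values of $\kappa$ and $D$ for the matrix $\sqrt\beta\,V$. Then $\kappa_2\le\kappa_{1/16}$ and $D_2\le32^KD_{1/16}$. Using (7) at $\beta=1/16$ and (8) at $\beta=2$,

$$E_0e^{-W/16}\le\frac{\Gamma}{\kappa_{1/16}D_{1/16}}\le\frac{\Gamma}{\kappa_2D_2}\le\Gamma\,E_0e^{-W/2}.\qquad\square$$

### A.3 Proofs of the lemmas used to prove Lemma 1

*Proof of Lemma 3.* Call $z$ *generic* if $z_B$ lies outside the range of $V_B'$ whenever $w_B=0$. Almost every $z$ is generic.

By strict concavity in $Vx$, the vector $\lambda=\xi-Vx$ is the same for all maximizers. A point $x$ of the cube is a maximizer exactly when $x_j=\mathrm{sign}(z_j+v_j'\lambda)$ for every $j$ with $z_j+v_j'\lambda\ne0$. For generic $z$, the columns with $z_j+v_j'\lambda=0$ are linearly independent. So, for every $\xi$, the maximizer is unique and has at most $K$ free coordinates. The graph of $\xi\mapsto x^*$ is a finite union of closed polyhedra. This map is therefore continuous and piecewise affine.

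Fix a face with free set $B$, where $w_B>0$. Change variables from $(x_B,\lambda)$ to

$$z_B=-V_B'\lambda,\qquad\xi=Vx+\lambda.$$

The Jacobian determinant has absolute value $w_B$. The remaining optimality conditions concern the independent variables $z_j$ with $j\notin B$. So $(x_B,\lambda)$ has density

$$w_B\,\gamma(Vx+\lambda)\prod_{j\in B}\varphi(v_j'\lambda)\prod_{j\notin B}\frac{e^{x_jv_j'\lambda}}{2\cosh(v_j'\lambda)}.\tag{9}$$

Now $\gamma(Vx+\lambda)=\gamma(\lambda)\,e^{-|Vx|^2/2}\prod_je^{-x_jv_j'\lambda}$, and the exponentials for $j\notin B$ cancel. Integrating over $\lambda$ gives the stated density, with

$$\psi_B(x)=\kappa\,\tilde E\prod_{j\in B}\frac{e^{-x_ju_j}}{\cosh u_j},\qquad u_j=v_j'\lambda.\tag{10}$$

Here $\tilde E$ is expectation under the density proportional to $\gamma(\lambda)/\prod_{j=1}^n\cosh u_j$. Each factor in (10) is at most 2, which gives the upper bound for every $B$.

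For the lower bound, integration by parts gives

$$K=\tilde E|\lambda|^2+\sum_j\tilde E[u_j\tanh u_j].$$

Since $0\le\log\cosh u\le u\tanh u$, we have $\sum_{j\in B}\tilde E\log\cosh u_j\le K$. Also $\tilde Eu_j=0$ by symmetry. Jensen's inequality now gives $\psi_B\ge e^{-K}\kappa$. □

*Proof of Lemma 4.* Apply the Efron–Stein inequality to $z_1,\dots,z_n,\xi$, and the Gaussian Poincaré inequality to the last term:

$$\mathrm{Var}\,\Phi(x^*)\le E\big|\nabla_\xi\Phi(x^*)\big|^2+\sum_iE\,\mathrm{Var}\big(\Phi(x^*)\mid z_{-i},\xi\big).\tag{11}$$

On each face, $\Phi$ is differentiable almost everywhere. The points at which we differentiate have densities on faces, and their faces are almost surely locally constant. So the chain rule applies below.

*The Gaussian term.* On a face with free set $B$, the optimality conditions give $\partial x_B^*/\partial\xi=(V_B'V_B)^{-1}V_B'$. Row $j$ of this matrix has squared length $w_{B\setminus j}/w_B$. Hence

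$$w_B\big|\nabla_\xi\Phi(x^*)\big|^2\le K\sum_{j\in B}w_{B\setminus j}(\partial_j\Phi)^2.$$

By Lemma 3, the first term of (11) obeys the required bound.

*The logistic terms.* Fix $i$, $z_{-i}$ and $\xi$. Let $x(t)$ be the maximizer subject to $x_i=t$, and put $\lambda(t)=\xi-Vx(t)$ and $\chi(t)=\Phi(x(t))$. None of these depends on $z_i$, and $\Phi(x^*)=\chi(x_i^*)$.

The constrained maximum is concave in $t$, with derivative $z_i+v_i'\lambda(t)$. For $t\in(-1,1)$, the event $\{x_i^*>t\}$ is therefore almost surely the event $\{z_i+v_i'\lambda(t)>0\}$. Its indicator has variance $\frac12\varphi(v_i'\lambda(t))$. Write

$$\chi(x_i^*)=\chi(-1)+\int_{-1}^1\chi'(t)\,1\{x_i^*>t\}\,dt.$$

Minkowski's inequality followed by Cauchy–Schwarz gives

$$\mathrm{Var}\big(\Phi(x^*)\mid z_{-i},\xi\big)\le\int_{-1}^1\chi'(t)^2\,\varphi(v_i'\lambda(t))\,dt.\tag{12}$$

Let $B$ be the free set of $x(t)$ without $i$, and let $T=B\cup\{i\}$. Then

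$$\chi'(t)=\partial_i\Phi-\sum_{j\in B}a_j\partial_j\Phi,\qquad a=(V_B'V_B)^{-1}V_B'v_i.$$

The projection of $v_i$ on the span of $V_B$ is $V_Ba$. So the distance from $v_i$ to the span of $V_{B\setminus j}$ is at least $|a_j|$ times the distance from $v_j$ to that span. Gram determinants are squared volumes, so $w_Ba_j^2\le w_{T\setminus j}$. Consequently

$$w_B\,\chi'(t)^2\le(K+1)\sum_{j\in T}w_{T\setminus j}(\partial_j\Phi)^2.\tag{13}$$

For fixed $t$, the change of variables in Lemma 3 shows that $(x_B(t),\lambda(t))$ has density (9) with the factor for $j=i$ omitted. The weight $\varphi(v_i'\lambda)$ in (12) supplies exactly the factor of a free coordinate. The expectation of the right side of (12) therefore equals

$$2^{-n}\sum_{B\not\ni i,\ |B|\le K}\int_{T}w_B\,e^{-|Vx|^2/2}\,\psi_T(x)\,(\chi')^2\,dx,$$

where $T=B\cup\{i\}$ and $\psi_T\le2^{K+1}\kappa$ is given by (10). Apply (13) and sum over $i$. Each $T$ arises from at most $K+1$ values of $i$, and the lemma follows. □

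*Proof of Lemma 5.* We round $x$ to a random vertex $\sigma$, one coordinate at a time in increasing order. Put

$$r_k=\sum_{j\le k}(\sigma_j-x_j)v_j,\qquad s_k=r_{k-1}'v_k/R^2.$$

Given the earlier signs, let $\sigma_k$ have mean

$$2x_k-(1-x_k^2)s_k,\quad\text{truncated to }[-1,1].$$

Define $\Phi(x)=E\,F(\sigma)$. This function is Lipschitz and odd. If $x_k=\pm1$ then $\sigma_k=x_k$. So $\sigma$ is a vertex of the face of $x$, and $\Phi$ extends $F$.

In the situation of part 1, induction on $k$ gives $|s_k|\le1/4$, while $|2x_k|\ge3/2$. So every coordinate is rounded to its nearest sign, which proves part 1.

Next suppose that $|x_k|<1$ and that $\sigma_k=1$ has positive probability. Then $(1-x_k^2)s_k<2x_k+1$, and so $(1-x_k)s_k<3/2$. The case $\sigma_k=-1$ is symmetric. Hence each free coordinate raises $|r_k|^2$ by at most $3R^2+4R^2$. With at most $K+1$ free coordinates, we always have

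$$|V(\sigma-x)|\le\sqrt{7(K+1)}\,R.\tag{14}$$

This proves the last assertion.

For part 2, change $x_j$ by a small amount $\epsilon$ within the face, and couple the two roundings step by step. The signs before $j$ can be taken equal. Since $|s_j|\le2K$, the mean of $\sigma_j$ changes by at most $(2+4K)|\epsilon|$. While the roundings agree, the mean of each later free sign changes by at most $|\epsilon|$. So the outcomes $\sigma$ and $\tilde\sigma$ differ with probability at most $3(K+1)|\epsilon|$. By (14), for small $\epsilon$ both $V\sigma$ and $V\tilde\sigma$ are within $3\sqrt{K+1}\,R$ of $Vx$.

It now suffices to join $\sigma$ to $\tilde\sigma$ by at most $K+1$ edges of $N_j(x)$, since Cauchy–Schwarz then bounds $(F(\sigma)-F(\tilde\sigma))^2$ by $(K+1)\sum_{e\in N_j(x)}(\Delta_eF)^2$. Take the vectors $(\tilde\sigma_k-\sigma_k)v_k$ over the coordinates where the signs differ, and subtract their average. The centered vectors sum to zero, and their squared lengths sum to at most $4(K+1)R^2$.

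Order them greedily so that each has a non-positive inner product with the sum of its predecessors. This is possible because the unused vectors sum to minus that partial sum. Every partial sum then has length at most $2\sqrt{K+1}\,R$. Flipping coordinates in this order keeps $V\tau$ within that distance of the segment from $V\sigma$ to $V\tilde\sigma$. It therefore keeps $V\tau$ within $5\sqrt{K+1}\,R$ of $Vx$. Only coordinates $k\ge j$ are flipped. □

## B Appendix: Remaining Proofs

In this Appendix, inner products and the norm $\|\cdot\|$ are those of $L^2(f(\cdot|p))$. Let $\Pi_\ell h=h-E[h\mid c_{-\ell}]$, which is an orthogonal projection, and let $\mathcal L=\sum_\ell\Pi_\ell$. Corollary 1 says that $\mathcal L\succeq1/C$ on functions with mean zero.

### B.1 Proof of Proposition 1

Goods with zero attributes are independent of the others, so we may take $L=K$. Set all prices and $d_1$ to 1, and put $a=R^2/(1-\frac1{2K})$. Let $A_1=\sqrt{a/(2K)}\,\mathbf 1$. Let the other rows of $A$ be $\sqrt a$ times an orthonormal basis of $\mathbf 1^\perp$. The radius is then $R$.

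With $N=\sum_\ell q_\ell$, we have $|Aq|^2=aN-\frac a{2K}N^2$. Choose $b$ so that the linear part of utility is $aN/2$. Then

$$U=-\frac a{2K}N(K-N).$$

Let $Z=\sum_qe^U$ and $h=1\{N>K/2\}$. We have $P(h=1)\ge1/Z$, and $P(h=0)\ge1/2$ by symmetry. So $\mathrm{Var}\,h\ge1/(2Z)$.

At most $K2^K$ pairs of neighboring bundles contribute to $\mathcal E(h)$. Each contributes at most the probability of one bundle with $N=\lfloor K/2\rfloor$. Since $\lfloor K/2\rfloor\lceil K/2\rceil\ge2K^2/9$ and $a\ge R^2$, that probability is at most $e^{-KR^2/9}/Z$. □

### B.2 Proof of Theorem 2

*Lower bound.* Let $h=\dot U-E\dot U$ and $u=\mathcal L^{-1}h$. Then $\sum_\ell\|\Pi_\ell u\|^2=\langle u,h\rangle\le C\|h\|^2$.

For the random block $T$ of $k$ goods, put $u_T=\sum_{\ell\in T}\Pi_\ell u$. Let $\pi_1=k/L$, and let $\pi_2\le\pi_1$ be the probability that two given goods both lie in $T$. Averaging over $T$,

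$$E_T\langle h,u_T\rangle=\pi_1\|h\|^2,$$

$$E_T\|u_T\|^2=(\pi_1-\pi_2)\sum_\ell\|\Pi_\ell u\|^2+\pi_2\|h\|^2\le\pi_1C\|h\|^2.$$

Since $E[u_T\mid c_{-T}]=0$, we may replace $h$ by $h-E[h\mid c_{-T}]$ in the first inner product. Cauchy–Schwarz then gives

$$E\,\mathrm{Var}(h\mid\mathcal S)=E_T\big\|h-E[h\mid c_{-T}]\big\|^2\ge\frac{\pi_1}{C}\|h\|^2.$$

*Upper bound.* Let $A_1=\epsilon\mathbf 1$ and let the other rows be zero. Set $b_1=2/\epsilon$, $d_1=1$, $d_2=d_3=0$ and $p\in\{1,3\}^L$. The radius is $M\epsilon$.

As $\epsilon\to0$, the quantities become independent, with probabilities proportional to $e^{(2-p_\ell)q_\ell}$. In the direction that changes $A_{1\ell}$ at rate $\epsilon/2$, the function $\dot U$ converges to $q_\ell$. In the limit model, $\mathrm{Var}\,c_\ell$ is a positive constant that depends only on $M$. So it suffices to find $p$ and $\ell$ for which $E\,\mathrm{Var}(c_\ell\mid\mathcal S)\le c_M(\log J)/L$ in that model.

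Draw $p$ uniformly from $\{1,3\}^L$. Let $\tilde c$ be an independent copy of $c$ given $(\mathcal S,p)$, and let $\mathrm{dist}$ count the goods on which two bundles differ. Then

$$\sum_\ell E\,\mathrm{Var}(c_\ell\mid\mathcal S,p)\le M^2E\,\mathrm{dist}(c,\tilde c).$$

Let $\omega(Q)$ be the common value of $P(S(q)=Q)$ for $q\in Q$. For $q,\tilde q\in Q$,

$$P(\mathcal S=Q,\ c=q,\ \tilde c=\tilde q\mid p)=\omega(Q)\frac{f(q|p)f(\tilde q|p)}{\sum_{q'\in Q}f(q'|p)}\le\omega(Q)\sqrt{f(q|p)f(\tilde q|p)}.$$

Put $\bar f(q)=E_pf(q|p)$. For a single good, the likelihood ratio between the two prices is strictly monotone in the quantity. So Cauchy–Schwarz over $p_\ell$ is strict whenever $q_\ell\ne\tilde q_\ell$. Multiplying over goods, there is a $\varrho<1$ depending only on $M$ such that

$$E_p\sqrt{f(q|p)f(\tilde q|p)}\le\varrho^{\,\mathrm{dist}(q,\tilde q)}\sqrt{\bar f(q)\bar f(\tilde q)}.$$

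It follows that

$$P\big(\mathrm{dist}(c,\tilde c)\ge r\big)\le\varrho^r\sum_Q\omega(Q)\Big(\sum_{q\in Q}\sqrt{\bar f(q)}\Big)^2\le J\varrho^r.$$

Hence $E\,\mathrm{dist}(c,\tilde c)$ is at most $\log J$ times a constant depending on $M$. Averaging over $\ell$ and $p$ completes the proof. □

### B.3 Proof of Theorem 3

Consider the quadratic form $\mathcal Q(a,p)=a^2+2d_3ap+d_2p^2$. Choose two distinct points $(a_g,\bar p_g)$, $g=1,2$, with positive coordinates and $\mathcal Q=1$. They are not proportional. Also $a_1\ne a_2$, because $\mathcal Q$ is strictly increasing in each positive coordinate.

The form has determinant $d_2-d_3^2<0$, so the Gram determinant of the two points under $\mathcal Q$ is negative. Their bilinear product is positive, and it therefore equals $1+\eta$ for some $\eta>0$.

Let $G_1$ and $G_2$ be disjoint groups of $m=\lfloor L/3\rfloor$ goods, and put $n=Mm$. Goods in $G_g$ have attributes $(a_g,1)$ and price $\bar p_g$. All other goods have zero attributes and price 1. The radius is at most $M\max(2,d_2)^{1/2}$. Set $d_1=1$, and choose $b$ so that

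$$b_1a_g+b_2-\bar p_g=(4+\eta)n,\qquad g=1,2.$$

Let $q^g$ contain $M$ units of each good in $G_g$ and nothing else. Both $q^1$ and $q^2$ have utility $U^*=(2+\eta)n^2$.

For any bundle, let $N_1,N_2,N_3$ be the total quantities in $G_1$, $G_2$ and the remainder. Put $N=N_1+N_2$ and $\underline a=\min(a_1,a_2)$. Expanding (1),

$$U^*-U\ge2(N-n)^2+\eta\big[(n-N_1)(n-N_2)+N_1N_2\big]+2d_3\underline a\,NN_3.$$

Suppose $N_1\ge N_2$, and write $i=n-N_1$ and $j=N_2$. Then $i+j\le n$, so the bracket equals $n(i+j)-2ij\ge n(i+j)/2$. The $\ell_1$ distance from the bundle to $q^1$ is $r=i+j+N_3$. If $i\le n/2$, then $N\ge n/2$. If $i>n/2$, then the bracket is at least $n^2/4$, while $r\le ML\le5n$.

In both cases $U^*-U\ge\delta_1Lr$, for a constant $\delta_1>0$ that does not depend on $L$. The case $N_2\ge N_1$ is symmetric. At most $L^r$ bundles are at distance $r$ from $q^g$. So, for large $L$,

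$$P\big(c\notin\{q^1,q^2\}\big)\le e^{-\delta_1L/2}\qquad\text{and}\qquad f(q^1|p)=f(q^2|p)\ge\tfrac14.$$

Now fix $G_2$. There are at least $2^m$ choices of $G_1$, and each gives a different $q^1$. Since $S(q^2)$ has at most $J$ elements, some choice has $P(q^1\in S(q^2))\le J2^{-m}$. Make this choice.

In the direction of $b_1$ we have $\dot U=A_1'q$. This function lies in $[0,n(a_1+a_2)]$, and its variance is at least $n^2(a_1-a_2)^2/16$. Guess that $c=q^1$ if $q^1\in\mathcal S$, and that $c=q^2$ otherwise. This guess is wrong with probability at most $e^{-\delta_1L/2}+J2^{-m}$. Expected conditional variance is at most the mean squared error of any prediction based on $\mathcal S$. So

$$\mathrm{sh}(S;\theta,p)\le16\,\frac{(a_1+a_2)^2}{(a_1-a_2)^2}\Big(e^{-\delta_1L/2}+J2^{-m}\Big).\qquad\square$$

### B.4 Proof of Proposition 2

One step has the self-adjoint transition operator $\mathsf P=\mathrm{Id}-\mathcal L/L$. On functions with mean zero, its spectrum lies in $[0,1-1/(CL)]$.

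For part 1, Cauchy–Schwarz bounds the total variation distance after $t$ steps by $f(0|p)^{-1/2}e^{-t/(CL)}$. The empty bundle has utility zero, and $U\le|b|^2/4$ everywhere. Hence $1/f(0|p)\le(M+1)^Le^{|b|^2/4}$, which gives the claim.

For part 2, let $s=\nabla_\theta U(c)-E[\nabla_\theta U(c)\mid p]$ be the score. Put $\bar m=E[m\mid c,p]=(\mathrm{Id}-\mathsf P^t)s$. This has mean zero at every $\theta$. Differentiating that identity gives $H=E[\bar ms']$. By the spectral bound, $H$ is symmetric and $H\succeq(1-\varepsilon)\mathcal I$.

The spectral bound also gives $E[\bar m\bar m']\preceq\mathcal I$. Each $c^{(t,i)}$ has the same distribution as $c$ given $p$, so the simulation noise adds at most $\mathcal I/I$ to $E[mm']$. Therefore

$$H^{-1}E[mm']H^{-1}\preceq(1+1/I)\,H^{-1}\mathcal IH^{-1}\preceq\frac{1+1/I}{1-\varepsilon}\,H^{-1}\preceq\frac{1+1/I}{(1-\varepsilon)^2}\,\mathcal I^{-1}.\qquad\square$$
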